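# The Value of Commitment in Multi-agent Influence Games on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the influence games of Christia et al. (2021), budgeted advertisers simultaneously seed a network whose opinions then evolve by Friedkin-Johnsen dynamics. These games are constant-sum, so with two agents nothing is gained by moving first. We determine how much can be gained with more agents. For every network, all initial beliefs and budgets, and any number of rivals, an agent who moves first obtains at most 5/4 times its Nash payoff. A cartel of $m\ge2$ agents that pools its budgets and moves first obtains at most $2-1/m$ times its members' total Nash payoff. Both constants are best possible for every number of agents from three on. We also show that an agent's Nash payoff is strictly increasing in its own budget. The bound for one agent and the monotonicity both fail in general constant-sum socially concave games.

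## 1 Introduction

Brands and political campaigns compete for the opinions of people who also listen to one another. Models of this competition usually have all advertisers act at once and independently. In practice an advertiser can book its campaign early and publicly, join forces with others, or announce a cap on its spending. Each of these moves changes how its rivals behave.

With two advertisers and constant-sum payoffs, the minimax theorem shows that moving first is worthless and that a larger budget cannot hurt. With three, an advertiser can profit by redirecting one rival toward another. How large can this profit be? Does it grow with the number of rivals, or with the disparity of their budgets? Can an advertiser be better off with less money?

We answer these questions in the model of Christia et al. (2021). There is a weighted directed network $G=(V,E,w)$ and a set $K$ of at least two agents. Node $i$ has internal beliefs $s_{i,k}>0$ with $\sum_k s_{i,k}=1$. Agent $k$ has a budget $B_k>0$ and spends $b_{i,k}\ge0$ on node $i$, subject to $\sum_i b_{i,k}\le B_k$. Advertising changes the internal beliefs to

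$$p_{i,k}=\frac{s_{i,k}+b_{i,k}}{1+\sum_{\ell}b_{i,\ell}}. \tag{1}$$

External beliefs then follow the dynamics of Friedkin and Johnsen (1990),

$$z^{\tau}_{i,k}=\frac{p_{i,k}+\sum_h w_{h,i}\,z^{\tau-1}_{h,k}}{1+\sum_h w_{h,i}}. \tag{2}$$

The limit is evaluated by non-decreasing convex functions $f_k:[0,1]^V\to\mathbb R$, not all constant, whose sum is the same at every belief profile. Since we compare payoffs by ratios, we measure them from the outcome in which nobody believes in the agent: $u_k(\mathbf b)=f_k(\mathbf z^\infty_{\cdot,k})-f_k(\mathbf 0)$. The game has a unique Nash equilibrium. Our main result is the following.

**Theorem 1.1.** *Let $\rho_1=5/4$, and let $\rho_m=2-1/m$ for $m\ge2$. Let $\mathbf b$ be the Nash equilibrium, and let $S$ be a set of $m$ agents, $1\le m<|K|$. Let $\mathbf b'$ be any profile in which the members of $S$ together spend at most $\sum_{j\in S}B_j$ and every other agent plays a best response. Then*

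$$\sum_{j\in S}u_j(\mathbf b')\le\rho_m\sum_{j\in S}u_j(\mathbf b).$$

*For every $|K|\ge3$ and every such $m$, no smaller constant is valid in all games.*

The theorem assumes nothing about how $S$ chooses its allocation. It therefore covers Stackelberg leadership, delegation to a manager with different incentives, and mergers followed by simultaneous play.

It also has an algorithmic consequence. Finding the best commitment is a bilevel problem with a multi-agent game at the lower level. A leader who commits to its Nash strategy receives its Nash payoff, so the equilibrium computed by the convex program of Christia et al. is a 4/5-approximate solution.

Our second result settles the question about money.

**Theorem 1.2.** *With all other data fixed, the Nash payoff of an agent is a strictly increasing function of its own budget.*

The analysis of Christia et al. rests on the game being constant-sum and socially concave (Even-Dar, Mansour, and Nadav 2009). These properties imply neither theorem. Let player 1 choose $x\in[0,1]$, let player 2 choose $y\in[0,1]$, and give player 3 no move. For small $\epsilon>0$, set

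$$u_1=y+\epsilon x(1+y),\qquad u_2=\epsilon\bigl(1+y(\tfrac12-x)\bigr),\qquad u_3=2-u_1-u_2.$$

Each payoff is non-negative, affine in the player's own strategy, and affine in the joint strategy of the others. Player 1 earns $\epsilon$ at the unique equilibrium. It earns more than 1 if it commits to $x=1/4$, or if it is restricted to $x\le1/4$.

Our proofs use a further property of influence games: at an equilibrium, at most one agent advertises at nodes where it holds a majority. Only such an agent answers extra pressure on a node by spending more there, while all others retreat. We use this property to put a price on each agent's money so that Theorem 1.1 holds node by node, up to payments that cancel over the network.

**Additional Related Work.** Without internal beliefs, (1) gives the lottery Blotto game, whose equilibrium with common values is proportional (Friedman 1958; Duffy and Matros 2015). There, every best-responding player obtains at least its budget share of the total value (see Brânzei, Gkatzelis, and Mehta 2017), so commitment and collusion are worthless. The effects we measure are thus caused by the internal beliefs.

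The closest work is that of Liu et al. (2025), who compare Stackelberg and Nash payoffs in two-player lottery Blotto with player-specific values. They bound the ratio by the total budget divided by the leader's budget, and show that it can be arbitrarily large. Our bounds concern common values, allow any number of followers, and do not depend on budgets. Sonin, Gaitsgori, and Malinovsky (2026) study the common-value game in which the initial mass at a node belongs to no player. Their monotonicity theorem compares different players within one equilibrium, whereas ours compares equilibria.

Commitment in a single contest goes back to Dixit (1987), and worst-case ratios for commitment were studied by Letchford, Korzhyk, and Conitzer (2014). The incentive ratios of Fisher markets (Chen et al. 2012) are bounds of a similar kind for misreporting. In three-player winner-take-all models, a player can gain by giving resources away (Kovenock and Roberson 2012) or by pre-committing them (Chandan, Paarporn, and Marden 2020). We know of no earlier tight bound on the value of commitment or collusion in a multi-player lottery game with initial masses.

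Certifying a global ratio by local inequalities is the approach of local smoothness (Roughgarden and Schoppmann 2015) and of the primal-dual method (Bilò 2018). Section 4 uses share functions (Cornes and Hartley 2005) and adapts the largest-price-ratio argument for gross substitutes (Arrow, Block, and Hurwicz 1959).

## 2 Preliminaries & Influence Games with Commitment

**Notation.** We write $y^+=\max(y,0)$. At a profile $\mathbf b$, the *mass* of agent $k$ at node $i$ is $x_{i,k}=s_{i,k}+b_{i,k}$, and the total mass is $T_i=\sum_kx_{i,k}$. The *share* of $k$ is $p_{i,k}=x_{i,k}/T_i$, and $q_{i,k}=1-p_{i,k}$. Primes denote the same quantities at a second profile $\mathbf b'$. When comparing two profiles we put

$$\Delta_{i,k}=b'_{i,k}-b_{i,k},\qquad t_i=T'_i/T_i,\qquad D_i=(t_i-1)^2/t_i.$$

**Node Values.** The limit of (2) is $\mathbf z^\infty_{\cdot,k}=A^T\mathbf p_{\cdot,k}$, where the influence matrix $A$ is non-negative with positive diagonal (Christia et al. 2021, Section 2).

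**Lemma 2.1.** *There is a non-zero $\mathbf v\ge0$ such that $u_k(\mathbf b)=\sum_iv_ip_{i,k}$ for all $k$. Every non-zero $\mathbf v\geq 0$ arises in some game.*

*Proof.* Give beliefs $\mathbf z$ to agent $k$, beliefs $\mathbf 1-\mathbf z$ to another agent $\ell$, and $\mathbf 0$ to the rest. Then $f_k(\mathbf z)+f_\ell(\mathbf 1-\mathbf z)$ is constant. Both terms are convex, so both are affine, and $f_k$ and $f_\ell$ have the same linear part $\mathbf c\ge0$. Take $\mathbf v=A\mathbf c$. On a network without edges, $A=I$. □

A best-responding agent never spends on a node with $v_i=0$, and any other agent's spending there is equivalent to leaving the money unspent. We delete such nodes and assume $\mathbf v>0$.

**Best Responses.** Put $\pi_i=v_i/T_i$. The payoff $u_k$ is strictly concave in the strategy of $k$, with $\partial u_k/\partial b_{i,k}=\pi_iq_{i,k}>0$. Let $\lambda_k=\max_i\pi_iq_{i,k}$. Agent $k$ plays a best response exactly when it spends its whole budget and

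$$\pi_iq_{i,k}\le\lambda_k\ \text{ for all } i,\qquad\text{with equality if } b_{i,k}>0. \tag{3}$$

The next lemma is a version of the existence and uniqueness theorem of Christia et al. that allows boundary data. Its proof follows Rosen (1965).

**Lemma 2.2.** *Allow budgets $B_k\ge0$ and arbitrary initial masses $s_{i,k}\ge0$ with a positive total at each node. A pure equilibrium exists, and its shares are unique and continuous in $(\mathbf s,\mathbf B)$. If all $s_{i,k}>0$, the equilibrium itself is unique and continuous.*

*Proof.* The game is concave with compact convex strategy sets, so an equilibrium exists. For two equilibria and every $k$, optimality gives

$$\sum_i\pi_iq_{i,k}\Delta_{i,k}\le0\le\sum_i\pi'_iq'_{i,k}\Delta_{i,k}.$$

Subtracting and summing over $k$ yields

$$\sum_iv_i\Bigl[\sum_k(p'_{i,k}-p_{i,k})^2+D_i\Bigl(1-\sum_kp_{i,k}p'_{i,k}\Bigr)\Bigr]\le0.$$

Hence $\mathbf p=\mathbf p'$. If all shares are positive, then also $D_i=0$ for all $i$, so $\mathbf b=\mathbf b'$. Continuity follows from uniqueness, because the equilibrium correspondence is locally bounded and has a closed graph. □

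**Commitment.** We call $S$ the *cartel*, even when it has one member, and call the agents in $F=K\setminus S$ the *followers*. Once the cartel has fixed its allocation, we may add that allocation to the initial masses and set the members' budgets to zero. By Lemma 2.2, the followers then have a unique equilibrium response.

## 3 Tight Bounds on the Value of Commitment

Fix $S$, $\mathbf b$ and $\mathbf b'$ as in Theorem 1.1. Condition (3) holds for all agents at $\mathbf b$, and for all followers at $\mathbf b'$. Put

$$P_i=\sum_{j\in S}p_{i,j},\qquad \Delta_{i,S}=\sum_{j\in S}\Delta_{i,j}.$$

We price the cartel's money at $\theta=\min_{j\in S}\lambda_j$. Let $a$ be a follower with the smallest $\lambda_k$, and for $k\in F$ let

$$\hat\gamma_k=\min(\lambda_k,\theta)-\lambda'_k.$$

The price $\gamma_k$ of follower $k$'s money depends on what happens to $a$.

- **Regime I:** if $\lambda'_a\ge\lambda_a$, set $\gamma_k=\hat\gamma_k$ for all $k\in F$.
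- **Regime II:** if $\lambda'_a<\lambda_a$, set $\gamma_k=\min(\hat\gamma_k,0)$ for all $k\in F$.

In both regimes, $\gamma_k\le\hat\gamma_k$ and $\gamma_a\le0$.

We need two lemmas. The first collects elementary estimates for a follower who withdraws money from a node. The second is the node-by-node form of the theorem.

**Lemma 3.1.** *Let $p,p',t\in(0,1)$ satisfy $d:=p-tp'>0$. Put $q=1-p$, $q'=1-p'$, $r=1-t$ and $D=r^2/t$. Let $\varepsilon=d\,(q-q'/t)^+$ if $p>1/2$, and $\varepsilon=0$ otherwise. Then:*

*(a) if $p'\le p$, then $(p'-p)^2+Dp'q\ge qd^2$;*

*(b) $(p'-p)^2+Dpq'+\varepsilon\ge qd^2$;*

*(c) if $r\ge1/2$, then $(p'-p)^2+\frac{r}{2t}pq'+\varepsilon\ge d\min(p,q/2)$;*

*(d) if $0\le n\le\min(p,q)$, then $qd^2-nd\ge-\frac{np}{4(1-n)}$.*

*Proof.* Put $y=p'-p$. Then $d=-y+rp'$, and $d\le rp$ when $y>0$.

(a) By Cauchy-Schwarz, $d^2\le(y^2+Dp'q)(1+tp'/q)$. The last factor is at most $1/q$, because $tp'\le p$.

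(b) If $y\le0$, use (a) and $pq'\ge p'q$. If $y>0$, then $Dpq'\ge d^2q'/(pt)$. For $p>1/2$, the left side is therefore at least $d^2q'/t+d^2(q-q'/t)^+\ge qd^2$. For $p\le1/2$ we have $d\le1/2\le q$, and the left side is at least

$$d^2\bigl(4y^2+2(q-y)\bigr)\ge d^2(2q-\tfrac14)\ge qd^2.$$

(c) Note that $r/(2t)\ge r$, and let $n=\min(p,q/2)$. If $y\le0$, then

$$nd\le y^2+\frac{n^2}4+rnp\le y^2+\frac{pq}8+\frac{rpq}2\le y^2+rpq'.$$

If $y>0$ and $p>1/2$, the left side of (c) is at least $dq'/(2t)+d(q-q'/t)^+\ge dq/2$. If $y>0$ and $p\le1/2$, it is at least $d(2y^2+q-y)\ge d(q-\frac18)\ge dq/2$.

(d) We have $qd^2-nd\ge-n^2/(4q)$ and $n(1-n)\le pq$. □

**Lemma 3.2.** *At every node $i$,*

$$v_i(P'_i-\rho_mP_i)\le\theta\,\Delta_{i,S}+\sum_{k\in F}\gamma_k\Delta_{i,k}. \tag{4}$$

*Proof.* **Step 1: Normalization.** Drop the index $i$. Divide all masses by $T_i$, and divide $\lambda_k,\lambda'_k,\theta,\hat\gamma_k,\gamma_k$ by $\pi_i$. This divides (4) by $v_i$. We now have

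$$\Delta_k=tp'_k-p_k,\qquad\Delta_S=tP'-P,\qquad\Delta_S+\sum_{k\in F}\Delta_k=t-1.$$

By (3),

$$\lambda_k\ge q_k\ \text{ for } k\in K,\quad\text{with equality if }\Delta_k<0, \tag{5}$$

$$\lambda'_k\ge q'_k/t\ \text{ for } k\in F,\quad\text{with equality if }\Delta_k>0. \tag{6}$$

Every follower $k\ne a$ satisfies $2\lambda_k\ge\lambda_k+\lambda_a\ge q_k+q_a\ge1$. Thus

$$\lambda_k\ge1/2\qquad\text{for }k\in F\setminus\{a\}. \tag{7}$$

Let $\eta=(1-\theta)^+$. By (5), $\eta\le P$. A member $j$ with $\Delta_j<0$ has $1-p_j=\lambda_j\ge\theta$, so $\Delta_j\ge-p_j\ge-\eta$. Hence

$$\Delta_S\ge-m\eta,\qquad\text{and if $m=1$ and $\Delta_S<0$, then }\eta=P. \tag{8}$$

If $\theta>1$, then $\eta=0$ and $\Delta_S\ge0$. So in all cases $\theta\Delta_S\ge(1-\eta)\Delta_S$. With $\delta=\rho_m-1\ge1/4$, it suffices to prove that

$$\Phi:=(1-\eta)\Delta_S+\sum_{k\in F}\gamma_k\Delta_k-P'+(1+\delta)P\ge0.$$

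Put $\kappa=1/t-1+\eta$. Substituting for $\Delta_S$ and $P'$ gives two expressions:

$$\Phi=-\kappa tP'+(\delta+\eta)P+\sum_{k\in F}\gamma_k\Delta_k, \tag{9}$$

$$\Phi=\Bigl(1+\delta-\frac1t\Bigr)P+D-\eta(t-1)+\sum_{k\in F}(\gamma_k+\kappa)\Delta_k. \tag{10}$$

**Step 2: The contribution of one follower.** For $k\in F$, put $n_k=\min(p_k,\eta)$, $e_k=p_k-n_k$ and $g_k=(p'_k/t-e_k)\Delta_k$. Expanding gives

$$g_k=(p'_k-p_k)(p'_k-e_k)-Dp'_ke_k+(1-1/t)p'_kn_k, \tag{11}$$

$$g_k=(p'_k-p_k)^2-Dp_kp'_k+n_k\Delta_k. \tag{12}$$

By (5), $\min(\lambda_k,\theta)\ge\min(q_k,1-\eta)=1-\eta-e_k$, with equality if $\Delta_k<0$. Together with (6), this shows that $\hat\gamma_k+\kappa\ge p'_k/t-e_k$ if $\Delta_k>0$, and that the reverse inequality holds if $\Delta_k<0$. Therefore $(\hat\gamma_k+\kappa)\Delta_k\ge g_k$. By the definition of $\gamma_k$, every follower satisfies

$$(\gamma_k+\kappa)\Delta_k\ge g_k, \tag{13}$$

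except possibly when we are in Regime II, $\Delta_k>0$ and $\gamma_k=0$. Call such a follower *truncated*. Its term in (10) is $\kappa\Delta_k$.

**Step 3: Nodes with $t\ge1$.** Suppose first that we are in Regime II and $\kappa<0$. By (9), and since all $\gamma_k\le0$, it suffices to show that $\hat\gamma_k\ge0$ whenever $\Delta_k>0$. For such a follower, (6) gives $\lambda'_k\le1/t<1-\eta\le\theta$. It remains to see that $\lambda'_k\le\lambda_k$. For $k=a$ this holds by the definition of Regime II. For $k\ne a$, if $\lambda'_k>\lambda_k$, then (5)–(7) give the contradiction

$$\Delta_k=t-\lambda'_kt^2-p_k\le t-\lambda_kt^2-(1-\lambda_k)=(t-1)\bigl(1-\lambda_k(t+1)\bigr)\le0.$$

In the remaining cases, any truncated follower contributes $\kappa\Delta_k\ge0$ to (10). For the other followers, (11) and $e_k\le1-\eta$ give

$$g_k\ge-n_k^2/4-Dp'_ke_k\ge-\eta p_k/4-D(1-\eta)p'_k.$$

So the sum in (10) is at least $-\eta/4-D(1-\eta)$, and

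$$\Phi\ge\delta P-\eta/4+(1-1/t)(P-\eta)\ge0.$$

**Step 4: Nodes with $t<1$.** Put $r=1-t$ and $Q=1-P=\sum_{k\in F}p_k$. A follower with $\Delta_k\ge0$ contributes a non-negative term to (10). If it is truncated, this is because $\kappa>0$. Otherwise it follows from (13), because $p'_k/t\ge p_k\ge e_k$.

Let $W$ be the set of followers with $d_k:=-\Delta_k>0$. For $k\in W$, define $\varepsilon_k$ as in Lemma 3.1. We claim that

$$(\gamma_k+\kappa)\Delta_k\ge g_k+\varepsilon_k.$$

For $p_k\le1/2$ this is (13). If $p_k>1/2$, then $\lambda_k=q_k<1/2$, so $k=a$ by (7), and $\gamma_k\le0$. Also $n_k=\eta$, because $\eta\le P\le q_k<p_k$. Hence

$$(\gamma_k+\kappa)\Delta_k\ge\kappa\Delta_k=g_k+d_k(q_k-q'_k/t),$$

which together with (13) proves the claim.

Using (10), (12) and $1/t=1+r+D$, we obtain

$$\Phi\ge(\delta-r)P+r\eta+DQ+\sum_{k\in W}\Bigl[(p'_k-p_k)^2-Dp_kp'_k+\varepsilon_k-n_kd_k\Bigr]. \tag{14}$$

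We will use that $n_k\le\min(p_k,q_k,\eta)$ and that $\sum_{k\in W}p_k\le Q\le1-\eta$. There are three cases.

*Case A: $r\le\delta$ or $\eta=P$.* Use $DQ\ge\sum_{k\in W}Dp_k$ to add $Dp_k$ to each bracket in (14). By Lemma 3.1(b) and (d), the bracket is then at least $-\eta p_k/(4(1-\eta))$. Thus

$$\Phi\ge(\delta-r)P+r\eta-\eta/4=(\delta-r)(P-\eta)+(\delta-\tfrac14)\eta\ge0.$$

*Case B: $m=1$, $r>1/4$ and $\eta<P$.* By (8), $\Delta_S\ge0$, that is, $P'\ge P/t$. Hence

$$Q=(1-P')+(P'-P)\ge\sum_{k\in W}p'_k+\frac{rP}t.$$

Substituting this in (14) and dropping the terms $\varepsilon_k$ gives

$$\Phi\ge\Bigl(\frac14-r+\frac{r^3}{t^2}\Bigr)P+r\eta+\sum_{k\in W}\Bigl[(p'_k-p_k)^2+Dp'_kq_k-n_kd_k\Bigr].$$

The coefficient of $P$ equals $(1-3r)^2/(4t^2)\ge0$. Each bracket is at least $-r\eta p_k/(1-\eta)$. If $p'_k\le p_k$, this follows from Lemma 3.1(a) and (d), since $r>1/4$. Otherwise it follows from $d_k\le rp_k$. The brackets therefore sum to at least $-r\eta$, and $\Phi\ge0$.

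*Case C: $m\ge2$ and $r>\delta=1-1/m\ge1/2$.* Put $\xi=\eta-P/m$, so that $(\delta-r)P+r\eta=\delta tP+r\xi$. Since $P/m\le q_k/2$, we have $n_k\le\min(p_k,q_k/2)+\xi^+$. Let

$$D_1=D-\frac r{2t}=\Bigl(r-\frac12\Bigr)\frac rt\ge0.$$

Distribute $DQ=\sum_{k\in F}Dp_k$ among the followers. By Lemma 3.1(c), each $k\in W$ then contributes at least $D_1p_kq'_k-\xi^+d_k$ to (14). Every other follower contributes $Dp_k\ge D_1p_kq'_k$. Since $q'_k\ge P'$ and $\sum_{k\in W}d_k\le1$,

$$\Phi\ge\delta tP+r\xi+D_1QP'-\xi^+.$$

If $\xi\ge0$, the right side is at least $t(\delta P-\xi)=t(P-\eta)\ge0$.

If $\xi<0$, put $R=P-m\eta$. The right side then equals

$$\delta t\,m\eta+D_1QP'-(r-\delta)R.$$

By (8), $R\le tP'$, and so $m\eta+Q=1-R\ge r$. Let $\beta=(r-\delta)t/r>0$. We have $\delta t\ge\beta$ because $\delta\ge1/2\ge r/(1+r)$. We have $D_1\ge\beta$ because $\delta\ge1/2$ and $r\ge t$. Therefore

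$$\Phi\ge\beta P'(m\eta+Q)-(r-\delta)tP'=\beta P'(m\eta+Q-r)\ge0.\qquad□$$

*Proof (of Theorem 1.1).* Sum (4) over all nodes. Every follower spends its whole budget at both profiles, so $\sum_i\Delta_{i,k}=0$ for $k\in F$. The members of $S$ spend their whole budgets at $\mathbf b$, so $\sum_i\Delta_{i,S}\le0$. Since $\theta>0$, the upper bound follows.

For tightness we give games in which some beliefs and budgets are zero. Further agents can be added with zero beliefs and budgets. By Lemma 2.2, making all these data slightly positive changes both the Nash payoff and the payoff of a fixed commitment by arbitrarily little. Condition (3) remains sufficient for a best response in these games, by concavity.

**One leader.** Agent 1 is the leader, agent 2 is a rich rival, and agent 3 is a bystander. For an integer $N\ge12$, take $B_1=4$, $B_2=4N-5$ and $B_3=0$, with the following nodes.

| Nodes | Number | Value of each | Initial belief entirely in |
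|---|---|---|---|
| hub | $1$ | $4N^2$ | agent 2 |
| loyal | $N^2$ | $N-1$ | agent 2 |
| outer | $N^2$ | $1$ | agent 3 |

If both agents spend everything on the hub, it has $T=4N$, $\pi=N$ and $p_1=1/N$. Then (3) holds with $\lambda_1=N-1$ and $\lambda_2=1$. So the leader's Nash payoff is $4N$.

Now let the leader spend $1$ on the hub and $3/N^2$ on each loyal node. Put $y=(2N-3)/(N^2+2N)$. Let agent 2 spend $y$ on each outer node and $2N(1+y)-2$ on the hub, which exhausts its budget. Its marginal payoff is $(1+y)^{-2}\ge1/4$ at the hub and at the outer nodes. At the loyal nodes it is less than $3/N\le1/4$. So this is a best response, and the leader earns

$$\frac{2N}{1+y}+\frac{3(N-1)}{1+3/N^2}=(5-o(1))N.$$

**A cartel of $m\ge2$ agents.** Each member has budget $N/m$, and there is one outsider with no budget. A hub of value $N+1$ has belief $1/m$ in each member. There are $N^2$ further nodes, each of value $1-1/m$, that believe entirely in the outsider.

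If all members spend everything on the hub, each has marginal payoff $1-1/m$ at every node. So the cartel's Nash payoff is $N+1$. By spending $1/N$ on each of the other nodes instead, it keeps the hub and earns

$$N+1+\Bigl(1-\frac1m\Bigr)\frac{N^2}{N+1}.$$

The ratio tends to $2-1/m$. □

The first example explains the constant 5/4. When the leader keeps only a fraction $x$ of its money on the hub, the rival lowers its defense there and turns to the bystander's nodes. The hub then returns about a fraction $\sqrt x$ of the leader's Nash payoff. The money freed returns a fraction $1-x$ at nodes too small to defend, and $\max_x(\sqrt x+1-x)=5/4$.

## 4 Case Study: Committing to a Smaller Budget

Suppose that an agent publicly caps its spending, and all agents then play simultaneously. Theorem 1.1 limits the gain from this to a factor 5/4. We now show that the agent always loses.

*Proof (of Theorem 1.2).* Let $\mathbf b$ and $\mathbf b'$ be the equilibria when agent $j$ has budgets $B_j<B'_j$. If $|K|=2$, let $\tilde{\mathbf b}_j$ be the strategy $\mathbf b_j$ with the extra money added at any node. Since the game is constant-sum,

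$$u_j(\mathbf b')\ge u_j(\tilde{\mathbf b}_j;\mathbf b'_{-j})>u_j(\mathbf b_j;\mathbf b'_{-j})\ge u_j(\mathbf b).$$

Assume from now on that $|K|\ge3$.

**Step 1: Localization.** It suffices to prove strict monotonicity in a neighborhood of each positive budget. At the equilibrium for that budget, let $a$ now minimize $\lambda_k$ over all of $K$. For $k\ne a$ and every $i$ we have $2\lambda_k\ge\pi_i(q_{i,k}+q_{i,a})>\pi_i$, because a third agent has a positive share. By Lemma 2.2, for all $B_j<B'_j$ in a small enough neighborhood,

$$2\min(\lambda_k,\lambda'_k)>\max(\pi_i,\pi'_i)\qquad\text{for all $i$ and all }k\ne a. \tag{15}$$

Condition (3) can be written as

$$x_{i,k}=\max\{s_{i,k},\phi_i(T_i,\lambda_k)\},\qquad\phi_i(T,\lambda)=T(1-\lambda T/v_i). \tag{16}$$

Since $\partial\phi_i/\partial T=1-2\lambda T/v_i$, inequality (15) gives the following property.

**(M)** For $k\ne a$, the function $\phi_i$ is strictly decreasing in both arguments on the rectangle spanned by $(T_i,\lambda_k)$ and $(T'_i,\lambda'_k)$.

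**Step 2: Agent $j$ withdraws from no node.** Let

$$\alpha=\max\{1,\max_k\lambda_k/\lambda'_k\},\qquad\alpha'=\max\{1,\max_k\lambda'_k/\lambda_k\}.$$

By (16), $p_{i,k}=\max\{s_{i,k}/T_i,\,1-\lambda_kT_i/v_i\}$. If $t_i>\alpha$, every share at node $i$ would fall strictly, which is impossible. By symmetry, $1/\alpha'\le t_i\le\alpha$. Total spending rises, so $\alpha>1$.

Suppose that $\lambda_k/\lambda'_k=\alpha$, $b_{i,k}>0$ and $t_i\ge1$. Then $T'_i\ge T_i$ and $\lambda'_kT'_i\le\lambda_kT_i$, and at least one of these inequalities is strict. So (16) gives $\Delta_{i,k}>0$. Symmetrically, if $\lambda'_k/\lambda_k=\alpha'>1$, $b'_{i,k}>0$ and $t_i\le1$, then $\Delta_{i,k}<0$.

Suppose that $\alpha'>1$, and let $k$ attain it. The budget of $k$ has not fallen, so some node has $b'_{i,k}>0$ and $\Delta_{i,k}\ge0$. By the previous paragraph $t_i>1$, and by (16), $\phi_i(T'_i,\lambda'_k)\ge\phi_i(T_i,\lambda_k)$. This forces $2\lambda_k<\pi_i$, and hence $k=a$ by (15). We have shown that

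$$\alpha'>1\quad\Longrightarrow\quad\lambda'_a>\lambda_a\ \text{ and }\ \lambda_a<\lambda'_\ell\text{ for all }\ell\ne a. \tag{17}$$

Now let $k$ attain $\alpha$, and let $b_{i,k}>0$. If $t_i\ge1$, we have seen that $\Delta_{i,k}>0$. If $t_i<1$, then $\alpha'>1$, so $k\ne a$ by (17), and $\Delta_{i,k}>0$ by (M). Where $b_{i,k}=0$, trivially $\Delta_{i,k}\ge0$. So the budget of $k$ has risen, which means that $k=j$. Thus $\Delta_{i,j}\ge0$ for all $i$, and $j\ne a$ if $\alpha'>1$.

**Step 3: The payoff of $j$.** Write $\Delta T_i=T'_i-T_i$. The gain of $j$ at node $i$ is

$$G_i:=v_i(p'_{i,j}-p_{i,j})=\pi'_i(\Delta_{i,j}-p_{i,j}\Delta T_i)=\pi_i(\Delta_{i,j}-p'_{i,j}\Delta T_i). \tag{18}$$

For every $k\ne j$ we have $\pi_ip_{i,j}\le\pi_iq_{i,k}\le\lambda_k$.

*Case $\alpha'=1$.* Here $\Delta T_i\ge0$ for all $i$. Let $\mu=\min_{k\ne j}\lambda_k$ and $O_i=\Delta T_i-\Delta_{i,j}$, so that $\sum_iO_i=0$. If $O_i\ge0$, then

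$$G_i=\pi'_i(q_{i,j}\Delta_{i,j}-p_{i,j}O_i)\ge\pi'_iq_{i,j}\Delta_{i,j}-\mu O_i.$$

If $O_i<0$, some $k\ne j$ has $b_{i,k}>0$, so $\pi_i>\lambda_k\ge\mu$. The last expression in (18) then gives $G_i\ge-\pi_iO_i>-\mu O_i$. In both cases $G_i\ge-\mu O_i$, with strict inequality if $\Delta_{i,j}>0$. Hence $\sum_iG_i>0$.

*Case $\alpha'>1$.* Let $U=\{i:t_i>1\}$ and $M_i=T_i-x_{i,a}$. We claim that

$$\pi'_ip_{i,j}\Delta T_i\le\lambda'_j(M'_i-M_i)\qquad\text{for }i\in U. \tag{19}$$

If $\Delta_{i,a}\le0$, then $M'_i-M_i\ge\Delta T_i$, and $\pi'_ip_{i,j}\le\lambda_a<\lambda'_j$ by (17). If $\Delta_{i,a}>0$, then (3) and (17) give $M'_i=\lambda'_a(T'_i)^2/v_i\ge t_i^2M_i$. Therefore

$$M'_i-M_i\ge2(t_i-1)M_i=2q_{i,a}\Delta T_i\ge2p_{i,j}\Delta T_i,$$

and (19) follows because $\pi'_i<2\lambda'_j$.

Next, $\sum_{i\in U}\Delta_{i,k}\le0$ for every $k\notin\{a,j\}$. If $\lambda'_k\ge\lambda_k$, each term is non-positive by (M). Otherwise (M) gives $\Delta_{i,k}\ge0$ outside $U$, while the sum over all nodes is zero. Consequently $\sum_{i\in U}(M'_i-M_i)\le\sum_i\Delta_{i,j}$. By (18) and (19),

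$$\sum_iG_i\ge\sum_i(\pi'_i-\lambda'_j)\Delta_{i,j}>0,$$

since $\Delta_{i,j}>0$ implies $\lambda'_j=\pi'_iq'_{i,j}<\pi'_i$. □

## 5 Conclusions & Future Research

In constant-sum influence games, moving first is worth at most a quarter of an agent's Nash payoff, and a cartel can never double its members' payoff. A smaller budget always lowers an agent's Nash payoff. The proofs do not use that the initial masses at a node sum to one. By Lemma 2.2, the upper bounds and weak monotonicity therefore also hold in the game of Sonin, Gaitsgori, and Malinovsky (2026), where the initial mass can be assigned to an agent with no budget.

Several questions remain. Our followers observe the cartel's realized allocation, and we do not know whether 5/4 still holds when they observe only its distribution. The proofs also use that every agent can advertise at every node, so restricted audiences may lead to other constants. Finally, we do not know whether a polynomial-time algorithm can improve on the 4/5-approximation to the optimal commitment.

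## Broader Impact

The bounds limit the advantage that early access to an advertising market, or coordination among advertisers, can confer within this model. They do not limit the harm done to any one rival, and they do not measure the welfare of the people being influenced. The extremal examples also describe tactics that could be used to spread accurate or inaccurate messages alike.
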